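# How Many Predictive Biomarkers Can an Observational Study Discover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive biomarkers can be found by estimating the marginal slope of the treatment effect on each candidate. In observational studies, inference about these slopes rests on the assumption that the product of two nuisance estimation errors is $o(n^{-1/2})$, which is hard to defend in high dimensions. We ask what can be discovered when it fails. Because all slopes share one pseudo-outcome, their biases lie in a single ellipsoid, whose radius we determine with its sharp constant. We propose a procedure that controls the false discovery rate in finite samples for any given bounds on the nuisance errors, and we prove matching upper and lower bounds on the number of attainable discoveries. With $s$ predictive biomarkers and polynomial rates, a product of errors of order $o(\sqrt{s/n})$ suffices to reach the discovery threshold of a randomized trial. In a Gaussian benchmark this condition is also necessary, and we find the exact discovery boundary beyond it. The optimal procedure is a lottery. We give an example in which it recovers more than 98% of the predictive biomarkers, although none can be tested individually and every ranked list with the same error guarantee recovers a vanishing fraction.

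## 1 Introduction

Tailoring a therapy to a patient requires knowing which measurements modify its effect. Candidates for such predictive biomarkers often number in the thousands, and many of the cohorts large enough to screen them are observational.

Boileau et al. (2022) proposed uniCATE for this task. It regresses a doubly robust pseudo-outcome on each biomarker in turn, tests the slopes, and adjusts for multiplicity. When the propensity score is unknown, its theory requires the product of the two nuisance errors to be $o(n^{-1/2})$. The extension by Boileau et al. (2023) keeps this condition. General results on many doubly robust estimators likewise make every remainder negligible (Belloni et al., 2018).

For a single parameter, the condition cannot be removed without more information about the nuisance functions. In the structure-agnostic model of Balakrishnan et al. (2023), Jin and Syrgkanis (2025) showed that the product of errors is unavoidable for weighted average treatment effects. Kramer et al. (2026) give related bounds for high-dimensional treatments. A uniCATE slope is a weighted average treatment effect, so one might expect slopes smaller than the product of errors to be undiscoverable.

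A single source of bias, however, cannot be least favorable for many hypotheses at once. Fogarty and Small (2016) used this observation in sensitivity analyses with multiple outcomes, and Lin and Fogarty (2025) turned it into simultaneous bounds on false discovery proportions. Bounds on average squared bias also give intervals with average coverage (Armstrong et al., 2022), which can be used for false discovery rate (FDR) control (Armstrong, 2022). These works supply valid procedures. They do not determine how many discoveries the best procedure can make. Sharp answers of that kind are known for unbiased statistics (Arias-Castro and Chen, 2017; Abraham et al., 2024).

We answer this question for the uniCATE slopes. We identify the set of biases that the nuisance errors can produce, and show that the number of attainable discoveries is the value of a linear program. For independent biomarkers this value has a closed form. A group of $s$ slopes can be discovered even when each is smaller, by a factor of order $\sqrt s$, than the limit for testing a single slope.

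The optimal procedure is randomized. Randomization is known to help FDR procedures (Xu and Ramdas, 2023; Nie and Wu, 2023; Bose and Bartroff, 2026). Here it changes the discovery boundary itself. Under control of the false discovery proportion, ranked lists can require a signal that is stronger by an arbitrarily large factor.

Section 2 defines the parameters. Section 3 presents the procedure and its guarantees. Section 4 solves a benchmark problem in which both bias and sampling noise matter, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Variable Importance Parameters

We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$. The covariates $W$ include $p$ biomarkers $B$, the treatment $A$ is binary, and $Y\in[0,1]$. The biomarkers are standardized so that $\mathbb E B_j=0$ and $\mathbb E B_j^2=1$. Let $\bar Q_0(a,W)=\mathbb E[Y\mid A=a,W]$ and $g_0(W)=\mathbb P(A=1\mid W)$. The variable importance parameter of Boileau et al. (2022) is then
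$$\Psi_j(P_0)=\mathbb E\big[\{\bar Q_0(1,W)-\bar Q_0(0,W)\}B_j\big],\qquad j\in[p]=\{1,\dots,p\}.$$

The analyst holds fits $\bar Q_m\in[0,1]$ and $g_m\in[c_0,1-c_0]$, where $c_0\in(0,1/4]$ is fixed. As is usual in structure-agnostic theory, they come from separate data and are treated as fixed functions. The pseudo-outcome is
$$\tilde T=\bar Q_m(1,W)-\bar Q_m(0,W)+\Big\{\frac{A}{g_m(W)}-\frac{1-A}{1-g_m(W)}\Big\}\{Y-\bar Q_m(A,W)\},$$
and $\sigma=\sup|\tilde T|$ is known. With the scale of $B_j$ known, the uniCATE estimator, its mean and its bias are
$$\hat\theta_j=\frac1n\sum_{i=1}^n\tilde T_iB_{ij},\qquad \theta_j=\mathbb E\hat\theta_j,\qquad b_j=\theta_j-\Psi_j(P_0).$$

A procedure reports a possibly randomized set $R\subseteq[p]$. With $H_0=\{j:\Psi_j(P_0)=0\}$, its false discovery proportion is $\mathrm{FDP}=|R\cap H_0|/\max(|R|,1)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$. We fix a level $q\in(0,1)$. We measure power by the number of true discoveries made with probability tending to one.

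## 3 Inference

Let $\kappa=\{g_m(1-g_m)\}^{1/2}$ and $\Delta_a=\bar Q_0(a,\cdot)-\bar Q_m(a,\cdot)$. The standardized errors of the fits are
$$u=\frac{|g_0-g_m|}{\kappa},\qquad v=\Big(\frac{\Delta_1^2}{g_m}+\frac{\Delta_0^2}{1-g_m}\Big)^{1/2}.$$
Both are at most $D=\{c_0(1-c_0)\}^{-1/2}$.

**(A1)** *No unmeasured confounding and positivity: the potential outcomes are independent of $A$ given $W$, and $c_0/2\le g_0\le 1-c_0/2$.*

**(A2)** *Light tails: for a known positive definite matrix $\Omega$ and a known $L\ge1$, we have $\mathbb E e^{z^\top B}\le e^{z^\top\Omega z/2}$ for all $z$, and $\mathbb E|B_j|^r\le r!L^{r-2}/2$ for all integers $r\ge3$.*

**(A3)** *Nuisance accuracy: $\|u\|_2\le\epsilon_g$ and $\|v\|_2\le\epsilon_Q$ in $L_2(P_0)$, for known $\epsilon_g,\epsilon_Q\in(0,1]$.*

Gaussian biomarkers satisfy A2 with $L=1$ and $\Omega$ equal to their correlation matrix. A3 imposes no rate. Let $\mathcal M$ be the set of laws satisfying A1–A3. We call a procedure *valid* if its FDR is at most $q$ throughout $\mathcal M$.

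Let $\Lambda$ be the largest eigenvalue of $\Omega$, and write $|\cdot|_2$ for the Euclidean norm. For $S\subseteq[p]$, define
$$\|x\|_S=\{x_S^\top(\Omega_{SS})^{-1}x_S\}^{1/2}=\min\{\|h\|_{[p]}:h_S=x_S\}.\tag{1}$$
This seminorm increases with $S$ and satisfies $|x_S|_2^2\le\Lambda\|x\|_S^2$. Put $\epsilon=\max(\epsilon_g,\epsilon_Q)$ and
$$\rho=2\epsilon_g\epsilon_Q\sqrt{\log(3D/\epsilon)}.$$

Our impossibility results concern laws at which the estimator happens to be unbiased, although the analyst does not know this. Along a sequence with $\epsilon\to0$, we call $P\in\mathcal M$ a *reference law* if $B\sim N(0,\Omega)$, $Y$ is binary, $g_0=g_m$, $c_0\le\bar Q_0\le1-c_0$, and $\|v\|_2=o(\epsilon_Q)$. At a reference law, $\theta=\Psi(P)$.

**Theorem 1.**

*(a) Every law in $\mathcal M$ satisfies $\|b\|_{[p]}\le\rho$.*

*(b) Let $P$ be a reference law and fix $\delta\in(0,1)$. For all large $n$, every $h$ with $\|h\|_{[p]}\le(1-\delta)\rho$, and every statistic $\phi\in[0,1]$,*
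$$\mathbb E_P\,\phi\le\sup\{\mathbb E_{P'}\phi:\ P'\in\mathcal M,\ \Psi(P')=\Psi(P)-h\}.$$

Part (b) shows that the constant in $\rho$ is sharp and that no other estimator can remove the bias. In particular, a test of $\Psi_j=0$ that holds its level on $\mathcal M$ has power at most that level at $P$ whenever $|\Psi_j(P)|\le(1-\delta)\rho$. Part (a) shows that all $p$ biomarkers share this one radius.

Bias can therefore explain away a set $S$ only if $\|\theta\|_S\le\rho$. A report should put little weight on every such set. For weights $\pi_j$, write $\pi(S)=\sum_{j\in S}\pi_j$. We define the *discovery capacity* of $J\subseteq[p]$ as
$$K_J(q,\rho)=\max\big\{\pi(J):\ \pi\in[0,1]^J,\ \ \pi(S)\le q\,\pi(J)\text{ for all }S\subseteq J\text{ with }\|\theta\|_S\le\rho\big\}.\tag{2}$$

Our procedure is an empirical version of (2). Choose $\eta\in(0,q/5)$. For $k\in[1,p]$, let $\ell=\log(ep/k)$ and $x(k)=\ell+\log(4\ell^2/\eta^2)$, and set
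$$t(k)=\sigma\Big\{\sqrt{2x(k)/n}+Lx(k)/n+\sqrt{\Lambda/(\eta^3n)}\Big\}.$$

**The lottery.** Maximize $k=\pi([p])$ over $\pi\in[0,1]^p$ subject to three constraints:

1. $k\ge\eta^{-3}$.
2. $\pi_j=0$ unless $|\hat\theta_j|\ge t(k)$.
3. $\pi(S)\le(q-5\eta)k$ whenever $\|\hat\theta\|_S\le(1+\eta)\rho$.

The feasible set is compact. If it is empty, report nothing. Otherwise take the lexicographically first maximizer, and report each $j$ independently with probability $\pi_j$.

**Theorem 2.** *For all $n$, $p$ and $P_0\in\mathcal M$, the lottery satisfies $\mathbb P(\mathrm{FDP}>q-3\eta)\le3\eta$. In particular, it is valid.*

To describe power, we use the following regime, in which $s$ is the number of effects of interest.

**(A4)** *Sparse asymptotics: $s\to\infty$, $p/s\to\infty$, $\log(p/s)=o(n)$, and $L$ and $\Lambda$ are bounded. The tuning parameter satisfies $\eta\to0$ and $\eta^3\min\{s,\log(p/s)\}\to\infty$.*

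Under A4, $t(k)=(1+o(1))\tau$ for $k\asymp s$, where
$$\tau=\sigma\sqrt{2\log(p/s)/n}.$$

**Theorem 3.** *Fix $\delta\in(0,q)$.*

*(a) Assume A4. Let $P_0\in\mathcal M$, and let $J$ be a set of at most $s$ indices with $|\theta_j|\ge(1+\delta)\tau$. With probability tending to one, the lottery reports at least*
$$K_J\big(q-\delta,(1+\delta)\rho\big)-\delta s$$
*biomarkers with $\theta_j\neq0$.*

*(b) Let $P$ be a reference law, and let $J$ be the support of $\Psi(P)$. Suppose that a valid procedure has FDR $q_0$ at $P$, and makes at least $k>0$ true discoveries with $P$-probability $\omega>0$. Then, for all large $n$,*
$$k\le K_J\big((q+q_0)/\omega,\,(1-\delta)\rho\big).$$
*If $\Omega=I$, the term $q_0$ can be omitted.*

Consider a reference law with at most $s$ nonzero slopes, all above $(1+\delta)\tau$ in magnitude. If the biomarkers are independent, the two bounds match up to the arbitrarily small $\delta$, so the lottery is optimal at that law among all valid procedures. If they are correlated, the bounds match among procedures with $q_0\to0$, a class that includes the lottery. In either case $q_0\le q$, so no valid procedure exceeds the capacity at level $2q+o(1)$.

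The next result replaces the product-rate condition.

**Corollary 1.** *Assume A4 and $\rho=o(\sqrt s\,\tau)$, and fix $\delta>0$. Suppose that $P_0\in\mathcal M$ has exactly $s$ nonzero slopes, each of magnitude at least $(1+\delta)\tau$. Then the lottery misses $o_P(s)$ of them and makes $o_P(s)$ false discoveries.*

When $p/s$ and $1/\epsilon$ grow polynomially in $n$, the logarithms cancel and the condition becomes
$$\epsilon_g\epsilon_Q=o\big(\sqrt{s/n}\big).$$
For $s=\sqrt n$, for example, each nuisance error may be $o(n^{-1/8})$ instead of $o(n^{-1/4})$.

When $\Omega=I$, the capacity is explicit. Let $c_1\ge\dots\ge c_N>0$ be the values of $\theta_j^2/\rho^2$ for $j\in J$. Let $\Gamma(k)=\sum_{j>k}c_j$, interpolated linearly between integers. Define
$$K^\circ(q)=\min\Big\{N,\ \inf_k\frac{k}{1-q\max\{1,\Gamma(k)\}}\Big\},\tag{3}$$
where the infimum is over real $k\in[0,N]$ for which the denominator is positive.

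**Theorem 4.** *Let $\Omega=I$ and $K=K_J(q,\rho)$. Then $K^\circ(q)\le K$, and $K\le K^\circ(q+1/K)$ if $K>0$.*

Formula (3) is zero when $\sum_J\theta_j^2<\rho^2/q$, and positive when this inequality is reversed. The feasibility of discovery thus depends on the total squared signal. The weights that attain (3) are $\min(1,\lambda c_j)$ for some $\lambda$, increased further if the constraints leave room. Weak biomarkers are therefore sampled in proportion to their squared importance.

## 4 Benchmark Study

### 4.1 Details

Theorem 3 leaves open whether slopes below $\tau$ can help. We settle this in a benchmark where the fits carry no information about which biomarkers are predictive. Throughout this section, A4 holds, $\epsilon\to0$, $W=B$, $\Omega=I$, $L=1$, and $g_m\equiv\bar Q_m\equiv1/2$. Then $\tilde T=(2A-1)(2Y-1)$ and $\sigma=1$.

For $|\theta|_2=o(\epsilon_Q)$, let $P_\theta$ have $B\sim N(0,I)$, $g_0\equiv1/2$, and a binary outcome with
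$$\bar Q_0(a,B)=\tfrac12\{1+(2a-1)f(B)\},\qquad f(B)=\tfrac12\sin(2\gamma\,\theta^\top B).$$
Here $\gamma=1+o(1)$ solves $\gamma e^{-2\gamma^2|\theta|_2^2}=1$. Gaussian integration by parts gives $\Psi(P_\theta)=\theta$. Since $v=|f|$ and $\|f\|_2\le\gamma|\theta|_2$, this is a reference law.

**Theorem 5.** *Fix $\delta\in(0,1)$. Let $\theta$ have at most $s$ nonzero entries, with $|\theta|_2=o(\epsilon_Q)$, and let $J=\{j:|\theta_j|\ge(1-\delta)\tau\}$. Suppose that a valid procedure makes at least $k$ true discoveries with $P_{\theta'}$-probability tending to one, uniformly over rearrangements $\theta'$ of $\theta$. Then, for all large $n$,*
$$k\le K_J\big(q+\delta,(1-\delta)\rho\big)+\delta s.$$

Theorems 3(a), 4 and 5 together determine the attainable power for an arbitrary configuration of slopes: discard those below $\tau$, and apply (3) to the rest.

### 4.2 The Discovery Boundary

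Suppose that $\sqrt s\,\tau/\rho\to\tau_0\in[0,\infty)$, so that the condition of Corollary 1 fails. For fixed $\mu>0$, let $\mathcal M(\mu)$ contain the laws in $\mathcal M$ with exactly $s$ nonzero slopes, each of magnitude at least $\mu\rho/\sqrt s$. The estimator may be biased at these laws. Define
$$\mathcal D(\mu)=\min_{0\le y\le1}\big\{(1-y^2)(\mu-\tau_0)_+^2+(\mu y-q^{-1/2})_+^2\big\}.$$

**Corollary 2.** *If $\mathcal D(\mu)>1$, there is a $c>0$ such that the lottery makes at least $cs$ true discoveries with probability tending to one, uniformly over $\mathcal M(\mu)$. If $\mathcal D(\mu)<1$, no valid procedure does so for any $c>0$.*

When $\tau_0=0$, the minimum is at $y=1$, and the smallest discoverable effect is asymptotically
$$2\big(1+q^{-1/2}\big)\,\epsilon_g\epsilon_Q\sqrt{\frac{\log(1/\epsilon)}{s}}.$$
For any $\tau_0$, taking $y=0$ gives $\mathcal D(\mu)<1$ whenever $\mu<\tau_0+1$. The conclusion of Corollary 1 therefore fails for every valid procedure once $\delta\tau_0<1$. Its rate condition is necessary.

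### 4.3 Ranked Lists

A *ranked list* reports the biomarkers with the largest values of $|\hat\theta_j|$. Its length may depend on the data and may be randomized.

**Corollary 3.** *Suppose that $s\log p=o(n\rho^2)$. Fix $\beta\in(0,1)$ and $\nu$ with $1-\beta<\nu<1-q$. Let*
$$\theta_j=\rho\sqrt{\frac{\nu}{qs}}\,\Big(\frac js\Big)^{-\beta/2}\quad\text{for }j\le s,\qquad\theta_j=0\quad\text{for }j>s.$$
*Under $P_\theta$, the lottery finds a positive fraction of the $s$ predictive biomarkers with probability tending to one. Every ranked list with $\sup_{\mathcal M}\mathbb P(\mathrm{FDP}>q)\to0$ has length $o_P(s)$.*

By Theorem 2, the lottery meets the same error requirement. For $\beta=1/2$, $\nu=0.9$ and $q=0.05$, it finds a fraction at least $80/81-o_P(1)$. Yet $\max_j\theta_j=o(\rho)$, so no individual test has power above its level. The ratio $(1-q)/(1-\beta)$ between the two limits on $\nu$ is unbounded as $\beta\to1$.

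## 5 Discussion

The product of nuisance errors limits the entire vector of uniCATE slopes by no more than it limits one slope. Discovery can therefore remain possible long after inference about individual biomarkers has become impossible. Its limit is the capacity (2), and reaching that limit can require abandoning ranked lists.

The results have several limitations. We use one sample split and treat the biomarkers' means and scales as known. The bounds $\epsilon_g$, $\epsilon_Q$ and $\Omega$ must be supplied, so in applications $\rho$ is best varied as a sensitivity parameter. The threshold $\tau$ is proved sharp only in the benchmark. For general $\Omega$, the program has exponentially many constraints, and our power guarantee excludes factor structures with unbounded $\Lambda$.

The lottery's finite-sample constants are also conservative, and we have not evaluated it numerically. Sharper constants, and the exact capacity under strong correlation, are natural subjects for further work.

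## Appendix

### S1 Proofs

Write $\zeta=\hat\theta-\theta$. A2 implies $\mathbb E BB^\top\preceq\Omega$, so $\operatorname{Cov}(\zeta)\preceq\sigma^2\Omega/n$. For every fixed $S$ and $j$, therefore,
$$\mathbb E\|\zeta\|_S^2\le\sigma^2|S|/n,\qquad\text{and also}\qquad \mathbb E\zeta_j^2\le\sigma^2/n.\tag{S1}$$
We have $\mathbb E|\tilde TB_j|^r\le r!\,\sigma^2(\sigma L)^{r-2}/2$ for $r\ge2$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then gives, for $x>0$,
$$\mathbb P\big(|\zeta_j|\ge\sigma\{\sqrt{2x/n}+Lx/n\}\big)\le2e^{-x}.\tag{S2}$$

**Theorem 1: The set of attainable biases.**

*Proof.* (a) Conditioning on $W$ gives the usual doubly robust remainder:
$$b=\mathbb E[B\,r(W)],\qquad r=(g_0-g_m)\Big(\frac{\Delta_1}{g_m}+\frac{\Delta_0}{1-g_m}\Big).$$
By Cauchy–Schwarz, $|r|\le uv$. We now use the truncation argument behind the level-one inequality (O'Donnell, 2014, Section 5.4).

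Let $z^\top\Omega z=1$ and $Z=z^\top B$, so that $\mathbb P(Z^2>x)\le2e^{-x/2}$. Suppose that $\epsilon=\epsilon_g$; the other case is symmetric. With $x=2\log(2D^2/\epsilon^2)$,
$$\mathbb E[Z^2u^2]\le x\epsilon^2+D^2\,\mathbb E(Z^2-x)_+\le x\epsilon^2+4D^2e^{-x/2}\le4\epsilon^2\log(3D/\epsilon).$$
Hence $z^\top b\le\|Zu\|_2\|v\|_2\le\rho$. The supremum of $z^\top b$ over such $z$ is $\|b\|_{[p]}$.

(b) We use random-sign perturbations, following Robins et al. (2009) and Jin and Syrgkanis (2025). Placing them in a Gaussian tail gives the sharp constant and lets us prescribe the whole vector $h$.

Assume $h\ne0$, and let $Z=h^\top\Omega^{-1}B/\|h\|_{[p]}$. Then $Z$ is standard normal and $\mathbb E[B\mid Z]=Zh/\|h\|_{[p]}$. Choose $z$ with $\mathbb P(Z>z)=\varpi$, where $\varpi=\epsilon^2\log(1/\epsilon)$. Set
$$u'=\epsilon_g\varpi^{-1/2}I(Z>z),\qquad v'=\alpha\,\epsilon_Q\varpi^{-1/2}I(Z>z).$$
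Since $\mathbb E[Z\mid Z>z]\sim2\sqrt{\log(1/\epsilon)}$, we can choose $0<\alpha\le1-\delta/2$ such that $\mathbb E[Bu'v']=h$. Both $u'$ and $v'$ are bounded by $\{\log(1/\epsilon)\}^{-1/2}=o(1)$. These statements hold uniformly in $h$.

Split the range of $B_1$ into $M$ equiprobable intervals. Let $\xi(W)$ take an independent uniform sign on each. Keep the law of $W$, and define $P_\xi$ by
$$\begin{aligned}g'&=g_m+\xi\kappa u',\\ \bar Q'(1,\cdot)&=\bar Q_0(1,\cdot)+\xi\kappa v'-(1-g_m)u'v',\\ \bar Q'(0,\cdot)&=\bar Q_0(0,\cdot)+\xi\kappa v'+g_mu'v'.\end{aligned}$$
Draw binary potential outcomes with these means, independently of $A$ given $W$. For large $n$ these functions are probabilities and A1 holds.

The standardized propensity error has norm $\epsilon_g$. By the triangle inequality, the standardized outcome error has norm at most
$$o(\epsilon_Q)+\|v'\|_2(1+D\sup u')\le\epsilon_Q.$$
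Thus $P_\xi\in\mathcal M$. The conditional treatment effect changes by $-u'v'$, so $\Psi(P_\xi)=\Psi(P)-h$ for every $\xi$.

At each $W$, averaging over the sign gives
$$\mathbb E_\xi g'=g_m,\qquad \mathbb E_\xi[g'\bar Q'(1,\cdot)]=g_m\bar Q_0(1,\cdot),\qquad\mathbb E_\xi[(1-g')\bar Q'(0,\cdot)]=(1-g_m)\bar Q_0(0,\cdot).$$
The averaged law of $(A,Y)$ given $W$ is therefore its law under $P$. When the observations fall in distinct intervals, their signs are independent. On this event, $\mathbb E_\xi P_\xi^n$ and $P^n$ coincide, so their total variation distance is at most $n^2/M$. Letting $M\to\infty$ with $n$ fixed proves the claim. ∎

**Theorem 2: Finite-sample error control.**

*Proof.* Let $H_1=\{j\in H_0:b_j^2>\sigma^2\Lambda/(\eta^3n)\}$ be the set of materially biased nulls. Since $|b|_2^2\le\Lambda\rho^2$, we have $\sigma^2|H_1|/n\le\eta^3\rho^2$. By (S1) and Markov's inequality, $\|\zeta\|_{H_1}\le\eta\rho$ with probability at least $1-\eta$. Because $\theta=b$ on $H_0$, this event implies
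$$\|\hat\theta\|_{H_1}\le(1+\eta)\rho.\tag{S3}$$

For integers $i\ge1$, let $U_i$ count the indices satisfying the event in (S2) with $x=i+\log(4i^2/\eta^2)$. Then $\mathbb EU_i\le\eta^2pe^{-i}/(2i^2)$. By Markov's inequality and a union bound, with probability at least $1-\eta$ we have $U_i\le\eta pe^{-i}$ for all $i$. Taking $i=\lfloor\log(ep/k)\rfloor$, for which $pe^{-i}<k$, gives
$$\#\big\{j:|\zeta_j|\ge t(k)-\sigma\sqrt{\Lambda/(\eta^3n)}\big\}\le\eta k\quad\text{for all }k\in[1,p].\tag{S4}$$

Suppose that (S3) and (S4) hold and that the program is feasible. Constraint 3 gives $\pi(H_1)\le(q-5\eta)k$. Constraint 2 and (S4) show that at most $\eta k$ members of $H_0\setminus H_1$ have positive weight. Hence $\pi(H_0)\le(q-4\eta)k$.

Given such data, $|R\cap H_0|-(q-3\eta)|R|$ has mean at most $-\eta k$ and variance at most $k$. By Chebyshev's inequality and constraint 1, it is positive with probability at most $1/(\eta^2k)\le\eta$. Adding the three failure probabilities proves the first claim. Then $\mathrm{FDR}\le(q-3\eta)+3\eta=q$. ∎

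At a reference law, $H_1$ is empty. The same argument then gives $\pi(H_0)\le\eta k$ on (S4), so the lottery has $q_0\to0$ as $\eta\to0$.

**Theorem 3: Attainability and optimality of the capacity.**

*Proof.* (a) Let $\pi^*$ attain $K=K_J(q-\delta,(1+\delta)\rho)$. We may assume $K>\delta s$. Let $J'=\{j\in J:|\zeta_j|\le\delta\tau/2\}$. By (S1), $|J\setminus J'|=o_P(s)$.

Let $\pi$ equal $\pi^*$ on $J'$ and zero elsewhere. Its total weight is $k=K-o_P(s)$. With probability tending to one, it satisfies constraints 1 and 2, because $|\hat\theta_j|\ge(1+\delta/2)\tau$ on $J'$.

For constraint 3, it suffices by (1) to consider $S\subseteq J'$ with $\|\hat\theta\|_S\le(1+\eta)\rho$. There are two cases.

- If $n\rho^2\ge\sigma^2s\sqrt{\log(p/s)}$, then (S1) gives $\|\zeta\|_J=o_P(\rho)$. With probability tending to one, every such $S$ then has $\|\theta\|_S\le(1+\delta)\rho$, and so $\pi(S)\le(q-\delta)K$.
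- Otherwise, $\pi(S)\le|S|\le\Lambda(1+\eta)^2\rho^2/\tau^2=o(s)$.

In both cases $\pi(S)\le(q-5\eta)k$ for all such $S$, with probability tending to one. The optimal value $\hat k$ of the program is therefore at least $K-o_P(s)$.

By (S4), at most $\eta\hat k$ indices with $\theta_j=0$ receive positive weight. The number of reported indices with $\theta_j\ne0$ thus has conditional mean at least $(1-\eta)\hat k$ and variance at most $\hat k$. Chebyshev's inequality completes the proof of (a).

(b) Let $R'=R\cap J$ and $G=\{|R'|\ge k\}$. For $j\in J$, define
$$\pi_j=\mathbb E_P\Big[\frac{k\,I(j\in R')}{|R'|}\,\Big|\,G\Big].\tag{S5}$$
Then $\pi\in[0,1]^J$ and $\pi(J)=k$.

Let $S\subseteq J$ satisfy $\|\theta\|_S\le(1-\delta)\rho$. By (1), some $h$ has $h_S=\theta_S$ and $\|h\|_{[p]}\le(1-\delta)\rho$. Every member of $S$ is null at a law with parameter $\theta-h$. Validity and Theorem 1(b) therefore give $\mathbb E_P[|R\cap S|/\max(|R|,1)]\le q$. On $G$,
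$$\frac{|R'\cap S|}{|R'|}\le\frac{|R\cap S|+|R\setminus J|}{|R|}.\tag{S6}$$
Taking expectations gives $\pi(S)\le k(q+q_0)/\omega$. So $\pi$ is feasible in (2) at the stated level and radius.

If $\Omega=I$, take $h$ to vanish outside $S$. The right side of (S6) is then exactly the FDP at parameter $\theta-h$. Its $P$-expectation is at most $q$, which removes $q_0$. ∎

**Corollary 1: Recovery without the product-rate condition.**

*Proof.* Let $J$ contain the predictive biomarkers with $|b_j|\le\delta\tau/2$. Since $|b|_2^2\le\Lambda\rho^2=o(s\tau^2)$, we have $|J|=s-o(s)$. On $J$, $|\theta_j|\ge(1+\delta/2)\tau$. Any $S\subseteq J$ with $\|\theta\|_S\le2\rho$ therefore has size $o(s)$. The weights $\pi_j=1$ are then feasible in (2) at any fixed positive level and radius $2\rho$. Theorem 3(a) gives $|R|\ge s-o_P(s)$.

On (S3) and (S4), we have $\pi(H_0)\le q\hat k$, and hence $\hat k\le s/(1-q)$. Since $t$ is decreasing, $t(\hat k)\ge(1-o(1))\tau$. The number of nulls with positive weight is then at most $\eta\hat k+\Lambda(1+\eta)^2\rho^2/t(\hat k)^2=o(s)$. ∎

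**Theorem 4: Closed form of the capacity.**

*Proof.* The sets constrained in (2) are those with $\sum_Sc_j\le1$. Also, $K^\circ(q)$ is the largest $K'\in[0,N]$ such that
$$K'-k\le qK'\max\{1,\Gamma(k)\}\quad\text{for all }k\in[0,N].\tag{S7}$$

For the upper bound, let $\pi$ attain $K$. Each vertex of the polytope $\{x\in[0,1]^N:\sum x_jc_j\le1\}$ has at most one fractional coordinate. Hence $\sum x_j\pi_j\le qK+1$ throughout the polytope. The point $x_j=\min\{1,(j-k)_+\}/\max\{1,\Gamma(k)\}$ belongs to it, and gives
$$K-k\le(qK+1)\max\{1,\Gamma(k)\}.$$
This is (S7) at level $q+1/K$.

For the lower bound, suppose that $K'=K^\circ(q)>0$. Taking $k=0$ in (S7) shows that $\Gamma(0)>1$. Let $H(\lambda)=\sum_j\min(1,\lambda c_j)$. Whenever $H(\lambda)\le K'$, there are weights with total $K'$ and $\min(1,\lambda c_j)\le\pi_j\le1$. For every constrained set $S$, they satisfy
$$\pi(S)\le\lambda+K'-H(\lambda).$$
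It remains to choose $\lambda$ so that the right side is at most $qK'$.

Let $k^*$ solve $\Gamma(k^*)=1$, and put $\lambda^*=1/c_{\lceil k^*\rceil}$. Then $H(\lambda^*)=k^*+\lambda^*$. If $H(\lambda^*)\le K'$, choose $\lambda=\lambda^*$. The right side is then $K'-k^*$, which is at most $qK'$ by (S7).

Otherwise choose $\lambda<\lambda^*$ with $H(\lambda)=K'$, and let $k=\#\{j:\lambda c_j\ge1\}$. Then $k<k^*$, so $\Gamma(k)>1$. By (S7), $\lambda\Gamma(k)=K'-k\le qK'\Gamma(k)$. Thus $\lambda\le qK'$, as required. ∎

**Theorem 5: Slopes below the noise threshold do not help.**

*Proof.* We may assume $k>\delta s$. We use the block prior that is standard in sparse multiple testing (see Abraham et al., 2024). Label the nonzero entries $\vartheta_i$. Assign to them disjoint blocks $I_i\subseteq[p]$ of size $d=\lfloor p/s\rfloor$, and place $\vartheta_i$ at an independent uniform position $j_i\in I_i$. Probabilities below include this randomization. Call a label *weak* if $|\vartheta_i|<(1-\delta)\tau$, and *strong* otherwise.

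*Step 1: a short report contains few weak labels.* Fix a weak label $i$ and condition on the other positions. Let $P_j$ be the law with $j_i=j$. Let $P_*$, with function $f_*$, be the law obtained by setting $\vartheta_i$ to zero while keeping $\gamma$. For one observation,
$$\frac{dP_j}{dP_*}=1+X,\qquad X=\frac{\tilde T(f-f_*)}{1+\tilde Tf_*}.$$
Here $1+X\in[1/3,3]$ and $|X|\le2\gamma|\vartheta_iB_j|$. The function $f_*$ does not involve $B_j$, and $\mathbb Ef_*^2\to0$. Hence
$$\mathbb E_*X^2=\mathbb E\frac{(f-f_*)^2}{1-f_*^2}\le(1+o(1))\vartheta_i^2.$$

We have $(1+X)\log(1+X)\le X+X^2/2+|X|^3/2$ and $|\log(1+X)|\le3|X|$. Also $\mathbb E_*X=0$ and $\tau\to0$. Under $P_j$, the log likelihood ratio of the sample therefore has mean at most $\{(1-\delta)^2+o(1)\}\log d$ and variance $O(\log d)$. It exceeds $(1-\delta)\log d$ with probability $o(1)$. Changing measure gives, for every fixed $C$,
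$$\frac1d\sum_{j\in I_i}P_j\big(j\in R,\ |R\cap I_i|\le C\big)\le o(1)+Cd^{-\delta}=o(1),$$
uniformly in $i$ and in the other positions.

Let $C_0=2/(1-q)$ and $E=\{|R|\le C_0s\}$. On $E$, at most $C_0s/C$ blocks contain more than $C$ reported indices. Since $C$ is arbitrary, the number $N_w$ of reported weak labels satisfies $\mathbb E[N_wI(E)]=o(s)$.

*Step 2: long reports can be discarded.* Let $S$ be a set of strong labels with $\sum_S\vartheta_i^2\le(1-\delta)^2\rho^2$. Let $F_S$ be the FDP computed as though these labels were also null. Applying Theorem 1(b) to each arrangement gives $\mathbb EF_S\le q$. Outside $E$, we have $F_S\ge(1+q)/2$. It follows that $\mathbb P(E)\ge(1-q)/(1+q)$ and $\mathbb E[F_S\mid E]\le q$.

*Step 3: constructing feasible weights.* By Step 1, there is a $w=o(s)$ such that $\mathbb P(N_w>w\mid E)\to0$. Let $R'$ be the set of reported strong labels, and put $G=E\cap\{N_w\le w,\ |R'|\ge k-w\}$. Then $\mathbb P(G\mid E)\to1$. On $G$,
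$$F_S\ge\frac{|R'\cap S|}{|R'|+w}\ge\frac{k-w}{k}\cdot\frac{|R'\cap S|}{|R'|}.$$
Define weights on the strong labels as in (S5), with $k-w$ in place of $k$. They have total $k-w$, and are feasible at level $q+o(1)$ and radius $(1-\delta)\rho$. ∎

**Corollary 2: The discovery boundary.**

*Proof.* Suppose that $\mathcal D(\mu)>1$. By continuity, there is a $\delta>0$ such that
$$(1-y^2)(\mu-\tau_0-\delta)_+^2+(\mu y-q^{-1/2}-\delta)_+^2>1\quad\text{for all }y\in[0,1].$$
For $P_0\in\mathcal M(\mu)$, let $J$ contain the predictive biomarkers with $|\theta_j|\ge(\tau_0+\delta)\rho/\sqrt s$. Put $y^2=|J|/s$ and $z_j=\min(|\theta_j|/\rho,\mu/\sqrt s)$. Every predictive biomarker has $|b_j|/\rho\ge\mu/\sqrt s-z_j\ge0$. Theorem 1(a) and the triangle inequality give
$$1\ge(1-y^2)(\mu-\tau_0-\delta)_+^2+(\mu y-|z_J|_2)_+^2.$$
Hence $|z_J|_2>q^{-1/2}+\delta$.

Choose $c>0$ with $(q^{-1/2}+\delta)^2-c\mu^2>1/q$. Then $|J|>cs$, and $\Gamma(k)\ge|z_J|_2^2-k\mu^2/s$ exceeds $1/q$ by a fixed amount for all $k\le cs$. For small $\delta'$, (S7) and Theorem 4 therefore give $K_J(q-\delta',(1+\delta')\rho)\ge cs$. By Theorems 3(a) and 2, the lottery makes at least $(1-q)cs/2$ true discoveries with probability tending to one. This holds along every sequence of laws, and hence uniformly.

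Now suppose that $\mathcal D(\mu)<1$. Choose $y\in(0,1)$ and a small $\delta>0$ with
$$(1-y^2)\{\mu-(1-2\delta)\tau_0\}_+^2+(\mu y-q^{-1/2}+\delta)_+^2<1.$$
Let $\theta$ have $s$ nonzero entries. Set $\lfloor y^2s\rfloor$ of them to $\min\{\mu,(q^{-1/2}-\delta)/y\}\rho/\sqrt s$, and the others to $\min\{\mu\rho/\sqrt s,(1-2\delta)\tau\}$. Then $|\theta|_2\le\mu\rho=o(\epsilon_Q)$. Let $\psi$ equal $\mu\rho/\sqrt s$ on the same support and zero elsewhere. The last display says that $\lim|\theta-\psi|_2^2/\rho^2<1$.

Suppose that a valid procedure guarantees $cs$ true discoveries on $\mathcal M(\mu)$. Apply Theorem 1(b) with $h=\theta-\psi$ to the indicator that fewer than $cs$ members of the support are reported. The guarantee then also holds under $P_\theta$, and likewise uniformly over its rearrangements.

Apply Theorem 5 with a small $\delta'\le\delta$. Its set $J$ lies within the first group of entries, so $\sum_J\theta_j^2\le(q^{-1/2}-\delta)^2\rho^2$. Formula (3) is then zero at level $q+2\delta'$ and radius $(1-\delta')\rho$. By Theorem 4, $K_J(q+\delta',(1-\delta')\rho)\le1/\delta'$. Hence $cs\le1/\delta'+\delta's$, which is false for large $s$ once $\delta'<c$. ∎

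**Corollary 3: Failure of ranked lists.**

*Proof.* All nonzero slopes are of larger order than $\tau$, and $|\theta|_2=O(\rho)=o(\epsilon_Q)$. Uniformly in $z\in[0,1]$,
$$q\,\Gamma(zs)\to\frac{\nu}{1-\beta}\big(1-z^{1-\beta}\big).$$
The limit exceeds one near $z=0$, so Theorems 3(a) and 4 give the first claim. In the numerical example, $K^\circ/s$ tends to the minimum of $z/[1-\max\{0.05,\,1.8(1-\sqrt z)\}]$ over positive denominators. This minimum is $80/81$, attained at $z=64/81$, and it varies continuously with the level and the radius.

For the second claim, fix $\delta\in(0,1)$. Choose $q'\in(q,1)$ with $\nu q'/\{q(1-q')\}<1$. For integers $k\in[\delta s/2,s]$, let $S_k=\{j:(1-q')k<j\le k\}$. Then $q'k\le|S_k|\le q'k+1$. Since $x^{-\beta}\le x^{-1}$ on $(0,1]$,
$$\frac{\|\theta\|_{S_k}^2}{\rho^2}\le\frac{\nu(q'k+1)}{q(1-q')k},$$
which stays below one by a fixed amount.

Fix a large integer $M$, and consider the finitely many values $k_i=\lceil is/M\rceil$ in $[\delta s/2,s]$. For each, apply Theorem 1(b) with $h=\theta$ on $S_{k_i}$ and $h=0$ elsewhere. The error requirement and a union bound show that, with probability tending to one,
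$$\big|R\cap([s]\setminus S_{k_i})\big|\ge(1-q)|R|\quad\text{for every }i.\tag{S8}$$

By (S2), $\max_j|\zeta_j|=o_P(\theta_s)$. For any fixed $\delta'>0$, two nonzero slopes whose indices differ by at least $\delta's$ have ratio at least $(1+\delta')^{\beta/2}$. A ranked list of length $k$ therefore contains all but $o_P(s)$ of the first $\min(k,s)$ indices, uniformly in $k$.

Suppose that $|R|=k\ge\delta s$, and take the largest $k_i\le\min(k,s)$. The left side of (S8) is then at most
$$\min(k,s)-q'k_i+o_P(s)\le(1-q')k+s/M+o_P(s).$$
For large $M$, this contradicts (S8). Hence $\mathbb P(|R|\ge\delta s)\to0$. ∎
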